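\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title[Volatility smiles without It\^o chaos expansion]{Volatility smiles that admit no chaos expansion with iterated It\^o integrals}
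\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the Wiener--It\^o chaos expansion fails in a broad class of complete one-asset diffusion markets, even if one asks only for denseness of the iterated It\^o integrals. The local variance $a$ may be any positive Lipschitz function on $\R$ with $\int_1^\infty (R \inf_{|x| \geq R} a(x))^{-1} dR < \infty$, so growth like $(\log |x|)^{1+\varepsilon}$ in both wings suffices. In these models the iterated Stratonovich integrals are dense in $L^p$. For every $p \in (1,\infty)$, we prove that the closed span of the iterated It\^o integrals has a unique continuation property: an element that vanishes for large terminal values of the diffusion is zero. When the diffusion is the price martingale, a discretely monitored payoff of polynomial growth lies in this span if and only if it is multi-affine in the price increments. In particular, no call, put or digital option can be approximated, and the same holds for Asian options and variance swaps. A version for log-prices is included. The obstruction comes from Tychonoff's non-uniqueness for the heat equation.
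\end{abstract}

\maketitle

\section{Introduction}

An iterated It\^o integral of a price process $X$ with deterministic integrands is the gain of an explicit self-financing strategy. An approximation of a financial derivative $G$ by such integrals is therefore already a hedge. If $X$ is a Brownian motion, then every square-integrable $G$ has such an approximation by It\^o's chaos expansion \cite{ito51}. This paper asks whether the same is true in a complete market with one asset and a local volatility.

The classical extensions of It\^o's theorem \cite{emery89,nualart00,ditella16} concern martingales with deterministic predictable brackets, for which integrals of different orders are orthogonal. Neufeld and Schmocker \cite{ns22} proposed to give up orthogonality and to ask only for denseness in $L^p$. They obtained it for exponentially integrable continuous semimartingales, but with iterated \emph{Stratonovich} integrals (see also \cite{chevyrev26} for the signature). These are in general not gains from trading, and the hedging theorem of \cite{ns22} accordingly places Stratonovich integrals inside one outer It\^o integral.

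For iterated It\^o integrals with a random bracket, the available universality results modify the features. They use polynomials of the It\^o signature \cite{harang24}, or add the quadratic variation as an integrator \cite{ceylan26}. The hedging method of Guo, Wang and Zhang \cite{guo26} uses the It\^o signature of time and price alone. Its universality is proved there for constant volatility, and for state-dependent volatility after replacing the price by its Lamperti transform, which need not be traded. Remainder estimates for expansions in iterated It\^o integrals are given in \cite{cont26}.

We prove that some modification is unavoidable, for every positive Lipschitz local variance whose two wings grow slightly faster than the logarithm. These markets are complete and have exponential moments, and polynomials of the path are dense in $L^p$. Nevertheless, for $p > 1$, iterated It\^o integrals approximate no nonlinear European payoff of polynomial growth.

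The proof uses the martingale $\xi$ whose covariation with $X$ equals time. Growing wings give $\xi$ lighter tails than any Gaussian. As a result, the solutions of the heat equation that Tychonoff \cite{tychonoff35} and T\"acklind \cite{tacklind36} used to disprove uniqueness become true martingales when evaluated along $(\xi,\langle \xi \rangle)$. These martingales are orthogonal to every iterated It\^o integral. The same power series, built on a smooth step function, is used in control theory \cite{martin14}. The closest earlier idea known to us is in sequential statistics, where Gurarii and Matsaev \cite{gurarii83} connect uniqueness theorems with the completeness of stopping plans for a Wiener process with unknown constant drift. In that language, our annihilators are unbiased estimators of zero.

\subsection{Overview of the main results}

In this overview, let $dX_t = \sqrt{a(X_t)} \, dB_t$, where $a: \R \to (0,\infty)$ is Lipschitz and
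\begin{equation}
\label{EqWings}
\int_1^\infty \frac{dR}{R \, \underline{a}(R)} < \infty, \qquad \underline{a}(R) := \inf_{|x| \geq R} a(x).
\end{equation}
For $p \in (1,\infty)$, let $\Ch^p_T$ be the closed span in $L^p$ of the constants and the iterated It\^o integrals of $X$.

First, $\Ch^p_T$ is a proper subspace (Theorem~\ref{ThmAnn}). For every $R > 0$, we construct an annihilator of $\Ch^p_T$ that has all moments and equals one on $\{ \langle X \rangle_T \leq R \}$.

Second, $\Ch^p_T$ has a unique continuation property (Theorem~\ref{ThmUC}). For arbitrarily path-dependent $G \in \Ch^p_T$ and every $R > 0$,
\begin{equation*}
G = 0 \ \text{ on } \ \{ |X_T| > R, \ \langle X \rangle_T > R \} \qquad \Longrightarrow \qquad G = 0.
\end{equation*}

Third, we determine the discretely monitored payoffs in $\Ch^p_T$ (Theorem~\ref{ThmClass}). If $0 = t_0 < \dots < t_m \leq T$ and $G = f(X_{t_1},\dots,X_{t_m})$ with $f$ Borel and of polynomial growth, then
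\begin{equation*}
G \in \Ch^p_T \qquad \Longleftrightarrow \qquad G = \sum_{I \subseteq \{1,\dots,m\}} c_I \prod_{j \in I} (X_{t_j} - X_{t_{j-1}}) \quad \text{for some } c_I \in \R.
\end{equation*}
The payoffs on the right are finite sums of iterated It\^o integrals in every model. Within this class, taking the closure thus adds nothing. The theorem also covers continuous functions of weighted averages of the path, and models in which $X$ is a log-price.

Consequently, the $L^p$-hedging error of standard options stays above a positive constant, whatever the order of the expansion and the choice of integrands (Corollary~\ref{CorHedging}). We do not decide the case $p = 1$, nor whether \eqref{EqWings} can be weakened (Remark~\ref{RemScope}).

\subsection{Outline}

Section~\ref{SecModel} describes the market. Section~\ref{SecItInt} introduces iterated It\^o integrals and the martingale $\xi$. The main results are stated in Section~\ref{SecMain}, and the proofs are collected in Section~\ref{SecProofs}.

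\subsection{Notation}

We write $\N = \{1,2,\dots\}$, $\N_0 = \N \cup \{0\}$ and $n \vee m = \max(n,m)$. Throughout, $p \in (1,\infty)$ is fixed and $q = p/(p-1)$. The norm of $L^\gamma(\PP)$ is $\Vert \cdot \Vert_\gamma$, and $L^{\infty-} := \bigcap_{\gamma < \infty} L^\gamma(\PP)$. Identities between random variables hold almost surely. We denote by $\mathcal{B}$ the bounded Borel functions $[0,T] \to \R$. They include the c\`agl\`ad functions (left-continuous with right limits). Constants $C$ may change from line to line. We use Bernstein's inequality \cite[Exercise~IV.3.16]{revuz99}: a continuous local martingale $Y$ with $Y_0 = 0$ satisfies
\begin{equation}
\label{EqBernstein}
\PP\Big[ \sup_{s \leq t} |Y_s| \geq z, \ \langle Y \rangle_t \leq v \Big] \leq 2 e^{-z^2/(2v)}, \qquad z,v > 0.
\end{equation}

\section{Diffusions with a volatility smile}
\label{SecModel}

Let $T > 0$, and let $B$ be a one-dimensional Brownian motion with augmented filtration $(\F_t)_{t \in [0,T]}$. The following assumption is in force throughout.

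\begin{assumption}
\label{AssSmile}
The function $a: \R \to (0,\infty)$ is Lipschitz with some constant $L$ and satisfies \eqref{EqWings}.
\end{assumption}

It implies that $a(x) \to \infty$ as $|x| \to \infty$, that $a_0 := \inf a > 0$, and that $\sqrt{a}$ is Lipschitz. For $x_0 \in \R$ and $\kappa \in \{0,1\}$, let $X$ be the strong solution of
\begin{equation}
\label{EqSDE}
X_t = x_0 - \frac{\kappa}{2} \int_0^t a(X_s) \, ds + M_t, \qquad M_t := \int_0^t \sqrt{a(X_s)} \, dB_s.
\end{equation}
For $\kappa = 0$, the price is $X$ and $M = X - x_0$. For $\kappa = 1$, the price is $S = e^X$ and $dM = dS/S$ is its return. In both cases, gains from trading are stochastic integrals with respect to $M$. Moreover, $X$ generates $(\F_t)$, and $\sup_t |X_t| \in L^{\infty-}$.

\begin{lemma}
\label{LemExp}
There exists $\theta > 0$ with $\sup_{t \leq T} \E[e^{\theta |X_t|}] < \infty$.
\end{lemma}

Hence $X$ satisfies \cite[Assumption~2.1]{ns22}, and its iterated Stratonovich integrals span a dense subspace of $L^p(\Omega,\F_T,\PP)$ by \cite[Theorem~4.2]{ns22}.

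\begin{example}
Assumption~\ref{AssSmile} holds for $a(x) = (1+x^2)^{\gamma/2}$ with $\gamma \in (0,1]$, for $a(x) = (\log(e+x^2))^{1+\gamma}$ with $\gamma > 0$, and for the skewed hyperbolic smiles
\begin{equation*}
a(x) = \alpha + \beta \Big( \varrho (x-\mu) + \sqrt{(x-\mu)^2 + \varsigma^2} \Big), \qquad \alpha,\beta > 0, \quad |\varrho| < 1, \quad \mu,\varsigma \in \R.
\end{equation*}
It also holds for $a(x) = 1 + (|x|-R)^+$. In that case, for $\kappa = 0$ and $x_0 = 0$, the process $X$ equals $B$ until it leaves the arbitrarily large interval $[-R,R]$.
\end{example}

\section{Iterated It\^o integrals and the dual martingale}
\label{SecItInt}

\subsection{Iterated It\^o integrals}

\begin{definition}
Set $J_0 := 1$. For $h_1,\dots,h_n \in \mathcal{B}$, write $h_{1:n} := h_1 \otimes \dots \otimes h_n$ and define
\begin{equation*}
J_n(h_{1:n})_t := \int_0^t J_{n-1}(h_{1:n-1})_s \, h_n(s) \, dM_s.
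\end{equation*}
Let $\mathcal{J}_t$ be the linear span of all $J_n(h_{1:n})_t$ with $n \in \N_0$. The \emph{closed It\^o chaos} $\Ch^p_t$ is the closure of $\mathcal{J}_t$ in $L^p(\Omega,\F_t,\PP)$.
\end{definition}

By the Burkholder--Davis--Gundy (BDG) inequality, $\sup_t |J_n(h_{1:n})_t| \in L^{\infty-}$. Replacing $h_n$ by $h_n \one_{[0,s]}$ shows that $\Ch^p_s \subseteq \Ch^p_t$ for $s \leq t$.

\begin{remark}
\label{RemSig}
By integration by parts, $\mathcal{J}_T$ contains every coordinate of the It\^o signature of $(t,M_t)_{t \leq T}$. It also contains all products of increments of $M$ over disjoint intervals, and hence the discretized It\^o signatures of \cite{guo26} along every deterministic partition.
\end{remark}

\subsection{The dual martingale}

For $0 \leq r \leq t \leq T$, define
\begin{equation*}
\xi_{r,t} := \int_r^t \frac{dM_s}{a(X_s)}, \qquad V_{r,t} := \int_r^t \frac{ds}{a(X_s)} \leq \frac{T}{a_0}, \qquad \xi^* := \sup_{r \leq t} |\xi_{r,t}|.
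\end{equation*}
The martingale $\xi_t := \xi_{0,t}$ satisfies $\langle \xi \rangle_t = V_{0,t}$ and $\langle \xi, M \rangle_t = t$. The second identity allows us to test iterated integrals explicitly. The results of this section are proved in Section~\ref{SecProofsItInt}.

\begin{lemma}
\label{LemDual}
Let $0 \leq r < t \leq T$, $k \in \mathcal{B}$ and $(c_j)_{j \in \N_0} \subseteq \R$. Let $(N^j)_{j \in \N_0}$ be continuous adapted processes on $[r,t]$ with $\sup_s |N^j_s| \in L^{\infty-}$ and $N^j_s = c_j + \int_r^s N^{j+1}_\tau k(\tau) \, d\xi_\tau$. Then, for all $n \in \N_0$ and $h_1,\dots,h_n \in \mathcal{B}$,
\begin{equation*}
\E\big[ J_n(h_{1:n})_t N^0_t \,\big|\, \F_r \big] = \sum_{j=0}^n c_j \, J_{n-j}(h_{1:n-j})_r \int_{r < s_1 < \dots < s_j < t} \prod_{i=1}^j h_{n-j+i}(s_i) k(s_i) \, ds,
\end{equation*}
where the integral equals one for $j = 0$.
\end{lemma}

\begin{corollary}
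\label{CorQ}
For $0 \leq r < t \leq T$ and $k \in \mathcal{B}$, set
\begin{equation*}
\mathcal{E}^k_{r,t} := \exp\Big( \int_r^t k \, d\xi - \frac{1}{2} \int_r^t k^2 \, d\langle \xi \rangle \Big), \qquad Q^k_{r,t} G := \E\big[ G \, \mathcal{E}^k_{r,t} \,\big|\, \F_r \big].
\end{equation*}
Then $Q^k_{r,t}$ maps $\Ch^p_t$ into $\Ch^p_r$. In particular, so does $Q^0_{r,t} = \E[\,\cdot\, | \F_r]$.
\end{corollary}

The next lemma is the only place where the full strength of \eqref{EqWings} is needed. Let $\Phi(x) := \int_0^x dy/a(y)$ and $C_0 := T(1 + L/(2a_0))$.

\begin{lemma}
\label{LemTails}
\begin{enumerate}
\item\label{LemTails1} For all $r \leq t$, we have $|\xi_{r,t} - (\Phi(X_t) - \Phi(X_r))| \leq C_0$.
\item\label{LemTails2} There is a non-increasing summable sequence $(\beta_n)_{n \in \N}$ with $\beta_n \geq n^{-3/2}$ such that $\Vert 1 + \xi^* \Vert_n^2 \leq n^2 \beta_n$ for all $n \in \N$.
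\end{enumerate}
\end{lemma}

For constant $a$, the quantity $n^{-2} \Vert 1 + \xi^* \Vert_n^2$ is of order $1/n$. Brownian motion thus misses \ref{LemTails2} only by the divergence of the harmonic series.

\section{Failure of the chaos expansion and $L^p$-hedging}
\label{SecMain}

\subsection{Annihilators of the It\^o chaos}
\label{SecAnn}

We want to apply Lemma~\ref{LemDual} with $c_j = 0$ for all $j$ and yet $N^0 \neq 0$. This requires a space-time harmonic function that starts from zero, does not stay there, and is integrable along $\xi$. The proofs for this subsection are in Section~\ref{SecProofsAnn}.

\begin{proposition}
\label{PropHeat}
Let $\rho \geq 1$, $N \in \N$ and $\varepsilon_N := 9\rho^2/N$. There exists $H_N \in C^\infty(\R^2)$ such that:
\begin{enumerate}
\item\label{PropHeat1} $\partial_v H_N(z,v) + \frac{1}{2} \partial_z^2 H_N(z,v) = 0$ on $\R^2$.
\item\label{PropHeat2} $H_N(z,v) = 0$ for $v \leq 0$, and $H_N(z,v) = 1$ for $v \geq \varepsilon_N$.
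\item\label{PropHeat3} $|H_N(z,v)| \leq 2e^{2N}$ for $|z| \leq \rho$ and $v \in \R$.
\item\label{PropHeat4} $\sup\{ |\partial_z^j H_N(z,v)|: |z| \leq \xi^*, \ v \in \R \} \in L^{\infty-}$ for every $j \in \N_0$.
\item\label{PropHeat5} $\E[ G \, H_N(\xi_{r,t},V_{r,t}) \,|\, \F_r ] = 0$ for all $0 \leq r < t \leq T$ and $G \in \Ch^p_t$.
\end{enumerate}
\end{proposition}

\begin{theorem}[No It\^o chaos expansion]
\label{ThmAnn}
Let Assumption~\ref{AssSmile} hold and let $p \in (1,\infty)$. For every $R > 0$ there exists an $\F_T$-measurable $Z \in L^{\infty-}$ with $Z = 1$ on $\{ \langle X \rangle_T \leq R \}$ and $\E[GZ] = 0$ for all $G \in \Ch^p_T$. In particular, $\Ch^p_T \neq L^p(\Omega,\F_T,\PP)$.
\end{theorem}

The price $\E[G] = \E[G(1-Z)]$ of any $G \in \Ch^p_T$ can thus be read off from the paths with extreme realized variance. The bound \ref{PropHeat3} turns this into a statement about $G$ itself.

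\begin{theorem}[Unique continuation]
\label{ThmUC}
Let Assumption~\ref{AssSmile} hold, and let $p \in (1,\infty)$, $t \in (0,T]$ and $R > 0$. If $G \in \Ch^p_t$ vanishes on $\{ |X_t| > R, \ \langle X \rangle_t > R \}$, then $G = 0$. In particular, $\Ch^p_t$ has infinite codimension in $L^p(\Omega,\F_t,\PP)$.
\end{theorem}

\subsection{The payoffs that can be approximated}
\label{SecClass}

Fix dates $0 = t_0 < t_1 < \dots < t_m \leq T$ and a c\`agl\`ad function $g: [0,T] \to \R$, and put
\begin{equation*}
\Delta_j := \int_{t_{j-1}}^{t_j} g(s) \, dX_s, \qquad j = 1,\dots,m.
\end{equation*}
For $g \equiv 1$, the functions of $(\Delta_1,\dots,\Delta_m)$ are the payoffs monitored at these dates. For $m = 1$, $t_1 = T$ and $g(s) = 1 - s/T$, we have $x_0 + \Delta_1 = \frac{1}{T} \int_0^T X_s \, ds$.

\begin{theorem}[Classification]
\label{ThmClass}
Let Assumption~\ref{AssSmile} hold and let $p \in (1,\infty)$. Let $G = f(\Delta_1,\dots,\Delta_m)$, where $f: \R^m \to \R$ is Borel and of polynomial growth. Suppose that $f$ is continuous or that $g \equiv 1$.
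\begin{enumerate}
\item If $\kappa = 0$, then $G \in \Ch^p_T$ if and only if $G = \sum_{I \subseteq \{1,\dots,m\}} c_I \prod_{j \in I} \Delta_j$ for some $c_I \in \R$.
\item If $\kappa = 1$ and $g \geq 0$, then $G \in \Ch^p_T$ if and only if $G$ is constant.
\end{enumerate}
\end{theorem}

The proof, given in Section~\ref{SecProofsClass}, runs as follows for $\kappa = 0$ and $G = f(X_T)$. On short intervals, the operators $Q^k$ act as translations of $f$, so we may assume that $f$ is smooth. We then shift the price by $y$ shortly before maturity and shift it back at maturity, as in a needle variation from optimal control. This shows that $(a(X_T+y) - a(X_T)) f''(X_T) \in \Ch^p_T$. By Fourier analysis, the first factor can be replaced by $\one_{\{|X_T| \leq R\}}$. Theorem~\ref{ThmUC} now forces $f'' = 0$.

\subsection{$L^p$-hedging}
\label{SecHedging}

Let $\Theta^p$ be the space of predictable processes $\vartheta$ with $\E[(\int_0^T \vartheta_t^2 \, d\langle M \rangle_t)^{p/2}] < \infty$. Let $\Theta_{\mathrm{Ito}} \subseteq \Theta^p$ be the span of the strategies $t \mapsto J_n(h_{1:n})_t \, h(t)$ with $n \in \N_0$ and $h,h_1,\dots,h_n \in \mathcal{B}$.

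\begin{corollary}[$L^p$-hedging]
\label{CorHedging}
Let Assumption~\ref{AssSmile} hold and let $p \in (1,\infty)$. Then
\begin{equation*}
\inf_{(c,\vartheta) \in \R \times \Theta_{\mathrm{Ito}}} \Big\Vert G - c - \int_0^T \vartheta_t \, dM_t \Big\Vert_p \ > \ 0 \ = \min_{(c,\vartheta) \in \R \times \Theta^p} \Big\Vert G - c - \int_0^T \vartheta_t \, dM_t \Big\Vert_p
\end{equation*}
for each of the following payoffs:
\begin{enumerate}
\item For $\kappa = 0$, $G = f(\int_0^T g \, dX)$, where $g$ is c\`agl\`ad and not a.e.\ zero, and $f$ is continuous, non-affine and of polynomial growth. This includes European and Asian calls and puts of every strike. It also includes the iterated Stratonovich integrals $(\int_0^T g \, dX)^n/n!$ of \cite{ns22} for $n \geq 2$.
\item For $\kappa = 1$, $G = f(X_T)$, where $f$ is continuous, non-constant and of polynomial growth. This includes the puts $(K - S_T)^+$ with $K > 0$.
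\item For $\kappa \in \{0,1\}$, the digital options $\one_{\{X_T > K\}}$, the realized variance $\langle X \rangle_T$, and every non-zero $G \in L^p(\Omega,\F_T,\PP)$ that is knocked out when $X$ leaves a given bounded interval.
\end{enumerate}
\end{corollary}

The infimum is over all orders and all bounded integrands. The gap therefore persists for neural network integrands and, by Remark~\ref{RemSig}, for It\^o signature hedges on arbitrarily fine deterministic grids. By contrast, for $\kappa = 0$ the strategies of \cite[Theorem~4.4]{ns22} reach an arbitrarily small error. Their inner Stratonovich integrals thus cannot be replaced by It\^o integrals.

\begin{remark}[Real-world measures]
Let $\widetilde{\PP} \sim \PP$ with $d\PP/d\widetilde{\PP} \in L^\gamma(\widetilde{\PP})$ for some $\gamma > q$. This holds for a bounded market price of risk. By H\"older's inequality, convergence in $L^p(\widetilde{\PP})$ implies convergence in $L^{p'}(\PP)$ with $p' = p(1-1/\gamma) > 1$. None of the payoffs above, provided it lies in $L^p(\widetilde{\PP})$, can therefore be approximated from $\mathcal{J}_T$ in $L^p(\widetilde{\PP})$.
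\end{remark}

\begin{remark}[Scope]
\label{RemScope}
Some condition on $a$ is needed, since $\Ch^2_T = L^2$ for constant $a$. Condition \eqref{EqWings} is the counterpart of T\"acklind's integral test \cite{tacklind36}. We do not know whether the results extend to smiles with slower or bounded wings. Our annihilators are only shown to lie in $L^{\infty-}$, which leaves the case $p = 1$ open.
\end{remark}

\section{Proofs}
\label{SecProofs}

\subsection{Proof of results in Section~\ref{SecModel}}

\begin{proof}[Proof of Lemma~\ref{LemExp}]
Let $\psi(x) := \sqrt{1+x^2}$, so that $|\psi'|,|\psi''| \leq 1$, and choose $c > 0$ with $a \leq c\psi$. For $\theta \in (0,1]$, the generator of $X$ maps $e^{\theta\psi}$ to
\begin{equation*}
\frac{a}{2} \big( \theta\psi'' + \theta^2 (\psi')^2 - \kappa\theta\psi' \big) e^{\theta\psi} \leq \frac{3c}{2} \, \theta\psi \, e^{\theta\psi}.
\end{equation*}
With $\theta(t) := e^{-3ct/2}$, the process $\exp(\theta(t)\psi(X_t))$ is therefore a positive local supermartingale, and hence a supermartingale. The claim follows with $\theta = \theta(T)$.
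\end{proof}

\subsection{Proof of results in Section~\ref{SecItInt}}
\label{SecProofsItInt}

\begin{proof}[Proof of Lemma~\ref{LemDual}]
We use induction on $n$, simultaneously for all $t$ and all families $(N^j)$. For $n = 0$, the claim is the martingale property of $N^0$. For $n \geq 1$, we apply the product rule. Its local martingale terms are true martingales, because all processes involved have moments of every order. Since $\langle \xi, M \rangle_s = s$, we obtain
\begin{equation*}
\E\big[ J_n(h_{1:n})_t N^0_t \,\big|\, \F_r \big] = c_0 J_n(h_{1:n})_r + \int_r^t h_n(s) k(s) \, \E\big[ J_{n-1}(h_{1:n-1})_s N^1_s \,\big|\, \F_r \big] ds.
\end{equation*}
Inserting the induction hypothesis for the family $(N^{j+1})_{j \in \N_0}$ on $[r,s]$ gives the formula.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorQ}]
Since $\langle \xi \rangle$ is bounded, $\mathcal{E}^k_{r,\cdot}$ is a martingale, and for $\gamma \geq 1$ we have $\E[(\mathcal{E}^k_{r,t})^\gamma | \F_r] \leq \exp(\gamma^2 T \sup k^2/(2a_0))$. By the conditional H\"older inequality, $Q^k_{r,t}$ is bounded on $L^p$. Lemma~\ref{LemDual} with $N^j = \mathcal{E}^k_{r,\cdot}$ and $c_j = 1$ shows that it maps $\mathcal{J}_t$ into $\mathcal{J}_r$.
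\end{proof}

\begin{proof}[Proof of Lemma~\ref{LemTails}]
Let $\chi: \R \to [0,1]$ be $1$-Lipschitz and put $\Phi_\chi(x) := \int_0^x \chi(y)/a(y) \, dy$. As $\Phi_\chi'$ is Lipschitz, It\^o's formula applies to $\Phi_\chi$, by the It\^o--Tanaka and occupation times formulas \cite[Section~VI.1]{revuz99}. It gives
\begin{equation}
\label{EqItoPhi}
\Phi_\chi(X_t) - \Phi_\chi(X_r) = \int_r^t \chi(X_s) \, d\xi_s + \frac{1}{2} \int_r^t \Big( \chi' - \frac{\chi a'}{a} - \kappa\chi \Big)(X_s) \, ds.
\end{equation}
The last term is at most $C_0$ in absolute value. The choice $\chi \equiv 1$ proves \ref{LemTails1}.

For \ref{LemTails2}, let $R \geq 1$ and choose $\chi$ equal to one on $[-R,R]$ and zero outside $[-R-1,R+1]$. By \eqref{EqItoPhi},
\begin{equation*}
\sup_{r \leq t} \Big| \int_r^t \chi(X_s) \, d\xi_s \Big| \leq C_0 + \frac{2(R+1)}{a_0}.
\end{equation*}
The martingale $\int (1-\chi(X)) \, d\xi$ has quadratic variation at most $T/\underline{a}(R)$. By \eqref{EqBernstein}, its maximum modulus has $L^n$-norm at most $C\sqrt{n/\underline{a}(R)}$. Hence $\Vert 1 + \xi^* \Vert_n^2 \leq C(R^2 + n/\underline{a}(R))$, with $C \geq 1$ independent of $n$ and $R$. We take $R = n^{1/4}$ and set
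\begin{equation*}
\beta_n := C \Big( n^{-3/2} + \frac{1}{n \, \underline{a}(n^{1/4})} \Big).
\end{equation*}
This sequence is non-increasing. It is summable by \eqref{EqWings} and the substitution $R = n^{1/4}$.
\end{proof}

\subsection{Proof of results in Section~\ref{SecMain}}

\subsubsection{Proof of results in Section~\ref{SecAnn}}
\label{SecProofsAnn}

\begin{proof}[Proof of Proposition~\ref{PropHeat}]
Let $(\beta_n)$ be as in Lemma~\ref{LemTails}. By dominated convergence, there are $n_1 < n_2 < \dots$ with $\sum_n \beta_{n \vee n_i} \leq 2^{-i}$. The sequence $\gamma_n := \sum_i \beta_{n \vee n_i}$ is non-increasing and satisfies $\sum_n \gamma_n \leq 1$ and $\beta_n/\gamma_n \to 0$. Define
\begin{equation*}
\delta_n := \frac{4\rho^2}{(n \vee N)^2} + \frac{\gamma_n}{N}, \qquad n \in \N.
\end{equation*}
The first summand will give \ref{PropHeat3} and the second will give \ref{PropHeat4}. The sequence $(\delta_n)$ is non-increasing, $n^2 \delta_n \to \infty$, and $\sum_n \delta_n \leq (8\rho^2+1)/N \leq \varepsilon_N$.

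We use the standard construction of a smooth step function \cite[Theorem~1.3.5]{hormander90}. Let $\eta_n$ be the distribution function of a sum of independent random variables that are uniform on $[0,\delta_j]$, $j > n$, and put $\eta := \eta_0$. Each $\eta_n$ is continuous, and $\eta_{n-1}'(v) = (\eta_n(v) - \eta_n(v-\delta_n))/\delta_n$. Thus $\eta$ is smooth, vanishes on $(-\infty,0]$, equals one on $[\varepsilon_N,\infty)$, and satisfies $|\eta^{(n)}| \leq 2^n/(\delta_1 \cdots \delta_n)$. Following Tychonoff, set
\begin{equation*}
H_N(z,v) := \sum_{n=0}^\infty (-2)^n \eta^{(n)}(v) \frac{z^{2n}}{(2n)!}.
\end{equation*}
Since $(2n)! \geq 2^n (n!)^2$, the coefficient of $z^{2n}$ is bounded in absolute value by
\begin{equation*}
A_n := \prod_{j=1}^n \frac{2}{j^2 \delta_j}.
\end{equation*}
As $j^2 \delta_j \to \infty$, the majorant $\overline{H}(z) := \sum_n A_n z^{2n}$ is entire. Differentiating $l$ times in $v$ multiplies the bound $A_n$ by $2^l/(\delta_{n+1} \cdots \delta_{n+l})$, which grows at most polynomially in $n$. The series may therefore be differentiated termwise to any order. This proves smoothness, \ref{PropHeat1} and \ref{PropHeat2}.

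For \ref{PropHeat3}, sum over $n$ the estimate
\begin{equation*}
A_n \rho^{2n} \leq \prod_{j=1}^n \frac{(j \vee N)^2}{2j^2} \leq 2^{-n} \Big( \frac{N^N}{N!} \Big)^2 \leq 2^{-n} e^{2N}.
\end{equation*}

For \ref{PropHeat4}, Cauchy's estimates give $|\partial_z^j H_N(z,v)| \leq j! \, \overline{H}(1+|z|)$. From $n! \geq (n/e)^n$ and the monotonicity of $(\delta_n)$, we get $A_n \leq (2e^2 N/(n^2\gamma_n))^n$. For $l \in \N$, Lemma~\ref{LemTails}~\ref{LemTails2} gives $\Vert 1 + \xi^* \Vert_{2nl}^2 \leq 4n^2l^2\beta_n$. Therefore
\begin{equation*}
\big\Vert \overline{H}(1+\xi^*) \big\Vert_l \leq 1 + \sum_{n=1}^\infty A_n \Vert 1 + \xi^* \Vert_{2nl}^{2n} \leq 1 + \sum_{n=1}^\infty \Big( 8e^2 l^2 N \frac{\beta_n}{\gamma_n} \Big)^n < \infty.
\end{equation*}

For \ref{PropHeat5}, put $N^j_s := \partial_z^j H_N(\xi_{r,s},V_{r,s})$ for $s \in [r,t]$. Each $\partial_z^j H_N$ solves the equation in \ref{PropHeat1} and vanishes at $v = 0$. It\^o's formula thus gives $N^j_s = \int_r^s N^{j+1}_\tau \, d\xi_\tau$. By \ref{PropHeat4}, Lemma~\ref{LemDual} applies with $k \equiv 1$ and $c_j = 0$. This proves \ref{PropHeat5} for $G \in \mathcal{J}_t$. It extends to $\Ch^p_t$ because $N^0_t \in L^q$.
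\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmAnn}]
By the Cauchy--Schwarz inequality,
\begin{equation}
\label{EqCS}
(t-r)^2 \leq V_{r,t} \int_r^t a(X_s) \, ds \leq V_{r,t} \, \langle X \rangle_t.
\end{equation}
Take $\rho = 1$ and $N$ so large that $\varepsilon_N \leq T^2/R$. By Proposition~\ref{PropHeat}, $Z := H_N(\xi_{0,T},V_{0,T})$ has the stated properties. For large $R$, the event $\{ \langle X \rangle_T \leq R \}$ has positive probability, so $Z \neq 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmUC}]
Fix $r < t$ and $R' \geq R$, and let $E := \{ |X_r| \leq R' \} \in \F_r$. We use Proposition~\ref{PropHeat} with $\rho := 1 + C_0 + \Phi(R') - \Phi(-R')$, and set
\begin{equation*}
Z_N := H_N(\xi_{r,t},V_{r,t}), \qquad D_N := E \cap \{ V_{r,t} < \varepsilon_N \}.
\end{equation*}
By \ref{PropHeat5} and \ref{PropHeat2},
\begin{equation*}
\one_E \, \E[G | \F_r] = \E\big[ \one_E \, G (1-Z_N) \,\big|\, \F_r \big] = \E\big[ \one_{D_N} G (1-Z_N) \,\big|\, \F_r \big].
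\end{equation*}
For large $N$, \eqref{EqCS} gives $\langle X \rangle_t > R$ on $D_N$. By hypothesis, we then have $|X_t| \leq R$ on $D_N \cap \{ G \neq 0 \}$. On this event, Lemma~\ref{LemTails}~\ref{LemTails1} gives $|\xi_{r,t}| \leq \rho$, so $|1 - Z_N| \leq 3e^{2N}$ by \ref{PropHeat3}. H\"older's inequality yields
\begin{equation}
\label{EqUC}
\big\Vert \one_E \, \E[G | \F_r] \big\Vert_1 \leq 3e^{2N} \Vert G \Vert_p \, \PP[D_N]^{1/q}.
\end{equation}

We next show that $\PP[D_N]$ decays faster than every exponential in $N$. On $D_N$, there is $s \in [r,t]$ with $a(X_s) \geq (t-r)/\varepsilon_N$. Since $a$ has at most linear growth, $|\Phi(x)| \to \infty$ as $|x| \to \infty$. Consequently,
\begin{equation*}
\Lambda_N := \inf\{ |\Phi(x)|: a(x) \geq (t-r)/\varepsilon_N \} - \rho \longrightarrow \infty \qquad \text{as } N \to \infty.
\end{equation*}
By Lemma~\ref{LemTails}~\ref{LemTails1}, $\sup_{s \in [r,t]} |\xi_{r,s}| \geq \Lambda_N$ on $D_N$. For large $N$, \eqref{EqBernstein} therefore gives
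\begin{equation*}
\PP[D_N] \leq 2 \exp\Big( -\frac{\Lambda_N^2}{2\varepsilon_N} \Big) = 2 \exp\Big( -\frac{\Lambda_N^2}{18\rho^2} \, N \Big).
\end{equation*}
Thus the right-hand side of \eqref{EqUC} tends to zero. Letting $R' \to \infty$, we obtain $\E[G | \F_r] = 0$ for every $r < t$. Martingales in a Brownian filtration are continuous, so $G = 0$.

For large $R$, the elements of $L^p(\Omega,\F_t,\PP)$ that vanish on $\{ |X_t| > R \}$ form an infinite-dimensional space. It meets $\Ch^p_t$ only in zero, which proves the last assertion.
\end{proof}

\subsubsection{Proof of results in Section~\ref{SecClass}}
\label{SecProofsClass}

We first show that the translates of $a$ separate measures.

\begin{lemma}
\label{LemFourier}
Let $\nu$ be a finite signed Borel measure on $\R$ with $\int e^{\theta|x|} \, |\nu|(dx) < \infty$ for some $\theta > 0$. If $y \mapsto \int a(x+y) \, \nu(dx)$ is constant, then $\nu = 0$.
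\end{lemma}

\begin{proof}
Suppose that $\nu \neq 0$. The function $\phi(\omega) := \int e^{\mathbf{i}\omega x} \nu(dx)$ is real analytic, not identically zero, and has bounded derivatives of every order. Hence there is $\varepsilon > 0$ with $\phi(\omega) \neq 0$ for $0 < |\omega| < 2\varepsilon$. Taking Fourier transforms in the hypothesis shows that the tempered distribution $\phi \, \widehat{a}$ is supported in $\{0\}$. So $\widehat{a}$ vanishes on $\{ 0 < |\omega| < 2\varepsilon \}$.

Choose a Schwartz function $\psi \geq 0$ with $\int \psi = 1$ whose Fourier transform is supported in $[-\varepsilon,\varepsilon]$. The Fourier transform of $a * \psi$ is then supported in $\{0\}$, so $a * \psi$ is a polynomial. It has at most linear growth and is therefore affine. But by Fatou's lemma, it tends to $+\infty$ at both ends of the real line. This is a contradiction.
\end{proof}

The next two results use the following setting. Fix $0 \leq r < t \leq T$ and a c\`agl\`ad function $g$ with
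\begin{equation}
\label{EqG}
\kappa g \geq 0 \qquad \text{and} \qquad \int_s^t g(\tau)^2 \, d\tau > 0 \quad \text{for all } s \in [r,t).
\end{equation}
Put $W_s := \int_r^s g \, dX$. Let $U$ be an $\F_r$-measurable random vector with components in $L^{\infty-}$. We call a Borel function $f(u,w,x)$ \emph{admissible} if it has polynomial growth and is continuous in $(w,x) \in \R^2$ for every $u$.

\begin{lemma}[Translations]
\label{LemShift}
Let $s \in (r,t]$ and $y \in \R$, and let $f$ be admissible with $G := f(U,W_s,X_s) \in \Ch^p_s$.
\begin{enumerate}
\item\label{LemShift1} We have $f(U,W_s + g(s)y,X_s + y) \in \Ch^p_s$.
\item\label{LemShift2} If $s = t$ and $f$ does not depend on $x$, then $f(U,W_t + y) \in \Ch^p_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta \in (0,s-r)$. In this proof, time integrals and the Lebesgue norms $|\cdot|_1$ and $|\cdot|_2$ are taken over $[s-\delta,s]$. For $k \in \mathcal{B}$, let $\PP^k := \mathcal{E}^k_{s-\delta,s} \cdot \PP$. This measure agrees with $\PP$ on $\F_{s-\delta}$, and by Corollary~\ref{CorQ},
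\begin{equation}
\label{EqShift1}
\E^{\PP^k}[G | \F_{s-\delta}] = Q^k_{s-\delta,s} G \in \Ch^p_s.
\end{equation}
By Girsanov's theorem, $dX = (k - \frac{\kappa}{2} a(X)) \, d\tau + \sqrt{a(X)} \, dB^k$ on $[s-\delta,s]$, where $B^k$ is a $\PP^k$-Brownian motion. Let $\gamma \geq 2$. By the BDG and Gronwall inequalities, $\sup_{[s-\delta,s]} |X|$ has $L^\gamma(\PP^k)$-norm at most $C(1+|k|_1)$, with $C$ independent of $k$ and $\delta$. The same bound holds for $\sup_{[s-\delta,s]} a(X)$. Hence, for every $h \in \mathcal{B}$,
\begin{equation}
\label{EqShift2}
\Big\Vert \int h \, dX - \int hk \, d\tau \Big\Vert_{L^\gamma(\PP^k)} \leq C \Big( |h|_1 (1+|k|_1) + |h|_2 (1+|k|_1)^{1/2} \Big).
\end{equation}

For \ref{LemShift1}, take $k := y/\delta$. Then $|k|_1 = |y|$, so the right-hand side of \eqref{EqShift2} tends to zero as $\delta \to 0$, both for $h \equiv 1$ and for $h = g$. Moreover, $\int gk \, d\tau \to g(s)y$ by left-continuity. We set
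\begin{equation*}
Y := (W_s,X_s), \qquad Y_\delta := (W_{s-\delta} + g(s)y, \, X_{s-\delta} + y).
\end{equation*}

For \ref{LemShift2}, take $k := yg/|g|_2^2$, which is well defined by \eqref{EqG}. Then $\int gk \, d\tau = y$. We have $|g|_1 |k|_1 \leq |y|\delta$ by the Cauchy--Schwarz inequality, and $|g|_2^2 |k|_1 = |y| |g|_1$. So the right-hand side of \eqref{EqShift2} tends to zero for $h = g$. We set $Y := W_t$ and $Y_\delta := W_{t-\delta} + y$.

In both cases, $\Vert Y - Y_\delta \Vert_{L^\gamma(\PP^k)} \to 0$ for every $\gamma$. The pair $(U,Y_\delta)$ is $\F_{s-\delta}$-measurable, so it has the same law under $\PP^k$ as under $\PP$. In particular, its moments are bounded uniformly in $\delta$, and the law of $U$ does not depend on $\delta$. Since $f(U,\cdot)$ is uniformly continuous on compact sets, $f(U,Y) - f(U,Y_\delta)$ tends to zero in $\PP^k$-probability. By polynomial growth, it is also bounded in $L^{2p}(\PP^k)$. Jensen's inequality now gives
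\begin{equation*}
\big\Vert \E^{\PP^k}[G | \F_{s-\delta}] - f(U,Y_\delta) \big\Vert_p \leq \Vert f(U,Y) - f(U,Y_\delta) \Vert_{L^p(\PP^k)} \longrightarrow 0.
\end{equation*}
By dominated convergence, $f(U,Y_\delta)$ converges in $L^p(\PP)$ to the random variable in the claim. We conclude from \eqref{EqShift1}, because $\Ch^p_s$ is closed.
\end{proof}

\begin{proposition}
\label{PropOneStep}
Let $f(u,w)$ be admissible and independent of $x$, and suppose that $f(U,W_t) \in \Ch^p_t$. Then, almost surely, the function $f(U,\cdot)$ is affine if $\kappa = 0$ and constant if $\kappa = 1$.
\end{proposition}

\begin{proof}
\emph{Step 1: smoothing.} Let $\varphi \in C_c^\infty(\R)$ and $F(u,w) := \int f(u,w+y) \varphi(y) \, dy$. Primes denote derivatives in $w$. All $w$-derivatives of $F$ have polynomial growth. The map $y \mapsto f(U,W_t+y)$ is continuous into $L^p$ and, by Lemma~\ref{LemShift}~\ref{LemShift2}, takes values in $\Ch^p_t$. Hence
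\begin{equation}
\label{EqStep1}
F(U,W_t+w) \in \Ch^p_t \qquad \text{for all } w \in \R.
\end{equation}

\emph{Step 2: variation of the volatility.} For $s \in (r,t)$, let $X^{s,x}$ be the solution of \eqref{EqSDE} started from $x$ at time $s$, and define
\begin{equation*}
F_s(u,w,x) := \E\Big[ F\Big( u, \, w + \int_s^t g \, dX^{s,x} \Big) \Big].
\end{equation*}
This function is admissible, since the coefficients of \eqref{EqSDE} are Lipschitz. Fix $y \in \R$. By \eqref{EqStep1}, the Markov property and Corollary~\ref{CorQ},
\begin{equation*}
F_s(U,W_s - g(s)y,X_s) = \E[ F(U,W_t - g(s)y) \,|\, \F_s ] \in \Ch^p_s.
\end{equation*}
Lemma~\ref{LemShift}~\ref{LemShift1}, applied to $(u,w,x) \mapsto F_s(u,w - g(s)y,x)$, then yields
\begin{equation}
\label{EqStep2}
F_s(U,W_s,X_s+y) \in \Ch^p_s \subseteq \Ch^p_t.
\end{equation}

Put $\lambda_s := \int_s^t (g^2 + \kappa g) \, d\tau > 0$ and $\alpha_s := \lambda_s^{-1} \int_s^t g^2 \, d\tau \in (0,1]$. By It\^o's formula,
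\begin{equation*}
F_s(u,w,x) - F(u,w) = \frac{1}{2} \int_s^t \E\Big[ a(X^{s,x}_\tau) \big( g(\tau)^2 F'' - \kappa g(\tau) F' \big)\Big( u, \, w + \int_s^\tau g \, dX^{s,x} \Big) \Big] d\tau.
\end{equation*}
The increments $X^{s,x}_\tau - x$ and $\int_s^\tau g \, dX^{s,x}$ have $L^\gamma$-norms at most $C(1+|x|)\sqrt{t-s}$. Since $a$ is Lipschitz, $F'$, $F''$ and $F'''$ grow polynomially, and $\kappa g \geq 0$, it follows that
\begin{equation}
\label{EqStep3}
F_s(u,w,x) = F(u,w) + \frac{\lambda_s}{2} \Big( a(x) \big( \alpha_s F'' - (1-\alpha_s) F' \big)(u,w) + e_s(u,w,x) \Big),
\end{equation}
where $|e_s(u,w,x)| \leq C\sqrt{t-s} \, (1 + |u| + |w| + |x|)^C$.

Choose a sequence $s \uparrow t$, depending only on $g$, along which $\alpha_s$ converges to some $\alpha$. If $\kappa = 0$, then $\alpha = 1$. If $\kappa = 1$, then $\alpha \leq \sup g/(1 + \sup g) < 1$. Set
\begin{equation*}
\Gamma := \big( \alpha F'' - (1-\alpha) F' \big)(U,W_t) \in L^{\infty-}.
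\end{equation*}
We subtract from \eqref{EqStep2} the same expression with $y = 0$ and divide by $\lambda_s/2$. By \eqref{EqStep3}, the result converges in $L^p$ along the chosen sequence, and we obtain
\begin{equation}
\label{EqStep4}
\big( a(X_t+y) - a(X_t) \big) \, \Gamma \in \Ch^p_t \qquad \text{for all } y \in \R.
\end{equation}

\emph{Step 3: localization.} Let $Z \in L^q(\Omega,\F_t,\PP)$ annihilate $\Ch^p_t$, and define $\nu(A) := \E[Z \, \Gamma \, \one_A(X_t)]$ for Borel sets $A \subseteq \R$. By Lemma~\ref{LemExp} and H\"older's inequality, $|\nu|$ has an exponential moment. By \eqref{EqStep4}, $y \mapsto \int a(x+y) \, \nu(dx)$ is constant. Lemma~\ref{LemFourier} gives $\nu = 0$. As $Z$ was arbitrary, the Hahn--Banach theorem shows that $\Gamma \, \one_{\{|X_t| \leq R\}} \in \Ch^p_t$ for every $R > 0$. This random variable is zero by Theorem~\ref{ThmUC}. Hence $\Gamma = 0$.

\emph{Step 4: conclusion.} We apply the result of Step~3 to all rational translates of $\varphi$. Almost surely, $\alpha F''(U,\cdot) = (1-\alpha) F'(U,\cdot)$ then holds on $W_t + \mathbb{Q}$, and by continuity on $\R$. For $\kappa = 0$, this says that $F(U,\cdot)$ is affine. For $\kappa = 1$, we have $\alpha < 1$, and the only solutions of polynomial growth are constants. Letting $\varphi$ run through a sequence of mollifiers transfers these properties to the continuous function $f(U,\cdot)$.
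\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmClass}]
Constants lie in $\mathcal{J}_T$. For $\kappa = 0$, the product $\prod_{j \in I} \Delta_j$ is the iterated integral of the functions $g \one_{(t_{j-1},t_j]}$, $j \in I$, taken in increasing order. This proves the ``if'' parts.

For the converse, we use induction on $m$, the case $m = 0$ being trivial. Let $G \in \Ch^p_T$, $r := t_{m-1}$ and $U := (\Delta_1,\dots,\Delta_{m-1})$. If $g = 0$ a.e.\ on $(r,t_m]$, then $\Delta_m = 0$ and the induction hypothesis applies. Otherwise, let $t$ be the smallest time in $(r,t_m]$ with $\int_t^{t_m} g^2 \, d\tau = 0$. Then \eqref{EqG} holds and $\Delta_m = W_t$. Since $G$ is $\F_t$-measurable, Corollary~\ref{CorQ} gives $G \in \Ch^p_t$. We claim that
\begin{equation}
\label{EqAffine}
G = f_0(U) + f_1(U) \, W_t
\end{equation}
for Borel functions $f_0,f_1$ of polynomial growth, which are continuous if $f$ is, and that $f_1(U) = 0$ if $\kappa = 1$.

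If $f$ is continuous, this follows from Proposition~\ref{PropOneStep}, with $f_0(u) := f(u,0)$ and $f_1(u) := f(u,1) - f(u,0)$.

Suppose instead that $f$ is only Borel and $g \equiv 1$. Then $X_r = x(U)$, where $x(u) := x_0 + \sum_j u_j$. For $s \in (r,t)$, we have
\begin{equation*}
\E[G | \F_s] = f^s(U,W_s) \in \Ch^p_s, \qquad f^s(u,w) := \E\big[ f\big( u, \, X_t^{s,x(u)+w} - x(u) \big) \big].
\end{equation*}
A diffusion with Lipschitz coefficients and $a \geq a_0 > 0$ is strong Feller: its transition operators map bounded Borel functions to continuous functions \cite[Theorem~7.1.1]{daprato96}. By truncating $f$ and using that the moments of $X^{s,x}_t$ are locally bounded in $x$, we see that $f^s$ is admissible. Proposition~\ref{PropOneStep} on $[r,s]$ gives
\begin{equation*}
\E[G | \F_s] = f^s_0(U) + f^s_1(U) \, W_s, \qquad f^s_0 := f^s(\cdot,0), \quad f^s_1 := f^s(\cdot,1) - f^s(\cdot,0),
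\end{equation*}
with $f^s_1(U) = 0$ if $\kappa = 1$. Conditioning on $\F_r$ shows that $f^s_0(U) = \E[G | \F_r]$ for all $s$. For $\kappa = 0$ and $r < s' < s$, conditioning on $\F_{s'}$ gives $(f^s_1(U) - f^{s'}_1(U)) W_{s'} = 0$. Since $\E[W_{s'}^2 | \F_r] > 0$, the random variable $f^s_1(U)$ does not depend on $s$ either. Letting $s \uparrow t$ proves \eqref{EqAffine}.

If $\kappa = 1$, the induction hypothesis applies to $G = f_0(U)$. If $\kappa = 0$, Girsanov's theorem and \eqref{EqAffine} give
\begin{equation*}
Q^k_{r,t} G = f_0(U) + f_1(U) \int_r^t gk \, d\tau.
\end{equation*}
Taking $k = 0$ and $k = g$ in Corollary~\ref{CorQ}, we find that $f_0(U)$ and $f_1(U)$ belong to $\Ch^p_r \subseteq \Ch^p_T$. By the induction hypothesis, both are multi-affine in $\Delta_1,\dots,\Delta_{m-1}$. So \eqref{EqAffine} has the required form.
\end{proof}

\subsubsection{Proof of results in Section~\ref{SecHedging}}

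\begin{proof}[Proof of Corollary~\ref{CorHedging}]
Since $dB = dM/\sqrt{a(X)}$, the Brownian martingale representation theorem and the inequalities of Doob and BDG show that the minimum over $\R \times \Theta^p$ is zero. The terminal values $c + \int_0^T \vartheta \, dM$ with $c \in \R$ and $\vartheta \in \Theta_{\mathrm{Ito}}$ form the space $\mathcal{J}_T$. It thus remains to check that $G \notin \Ch^p_T$.

In (i) and (ii), this follows from Corollary~\ref{CorQ} and Proposition~\ref{PropOneStep}. We take $r = 0$, a constant $U$, and for $t$ the right endpoint of the essential support of $g$, where $g \equiv 1$ in (ii).

In (iii), the knock-out payoffs are excluded by Theorem~\ref{ThmUC}. The realized variance equals $(X_T - x_0)^2 - 2J_2(1 \otimes 1)_T$ for $\kappa = 0$ and $2(M_T - X_T + x_0)$ for $\kappa = 1$, so it is excluded by (i) and (ii). For the digital options, apply \eqref{EqShift2} with $s = T$, $h \equiv 1$ and $k = y/\delta$. As $\PP^k \sim \PP$ and $y$ is arbitrary, $X_T$ is essentially unbounded from above and from below. Hence $\one_{\{X_T > K\}}$ is not an affine function of $X_T$, and Theorem~\ref{ThmClass} excludes it.
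\end{proof}

\end{document}
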